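# Learning Measurement Patterns in Polynomial Time from Two Indicators per Latent Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Indicators of latent variables may load on several latents, share errors, or influence one another. Silva, Scheines, Glymour and Spirtes (2003) studied linear measurement models in which deleting some unknown set of indicators leaves three pure ones for each latent. They gave a worst-case exponential search for a pattern that represents all such pure submodels. We strengthen their theorem in two ways. First, two indicators per latent suffice, even two that are confounded with each other. A third is required only for latents that have a "twin," a degeneracy absent from almost every covariance matrix on four or more latents. Second, the number of latents and the pattern can be computed in polynomial time, whatever the impurities and whatever the relations among the latents. With three indicators, so can the latent correlation matrix, provided its nonzero off-diagonal entries differ in magnitude. In contrast, exhibiting even one pure submodel is NP-hard. Examples show that our structural assumptions cannot be dropped, and that one of them is also needed for the original theorem.

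## 1 Introduction

Most quantities that scientists theorize about reach them through instruments. A questionnaire stands in for anxiety, and an assay stands in for the activity of a pathway. Instruments fail in ways that are seldom known in advance. One item responds to two traits, two items share a turn of phrase, or the answer to one question affects the answer to the next. An investigator may hope that the data contain a well-behaved set of indicators without knowing which set it is or how many things it measures.

Silva et al. (2003) turned this hope into a theorem. Suppose that indicators depend linearly on their parents, and that each latent has three indicators that become pure once the others are discarded. Then the vanishing tetrad differences determine a pattern from which all such pure submodels can be read, even if the latents are related nonlinearly. Their procedure enumerates cliques and is exponential in the worst case. Later work developed the identification rules, gave guarantees without the three-indicator assumption at the price of missing some latents, and retained some impure indicators (Silva and Scheines, 2005; Silva et al., 2006; Silva, 2010). The underlying constraints are now understood through trek separation (Sullivant et al., 2010; Spirtes, 2013).

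Other methods are faster or need fewer indicators. FindOneFactorClusters merges pure triples (Kummerfeld and Ramsey, 2016). Two pure indicators can suffice when the errors are uncorrelated (Bing et al., 2023; Xie et al., 2023). Rank constraints recover latent hierarchies and observed causes of latents, which we do not attempt (Huang et al., 2022; Dong et al., 2024). Further results use non-Gaussianity, allow limited kinds of impurity, or treat nonlinear measurement (Cai et al., 2019; Li et al., 2024; Li et al., 2026). These guarantees rest on groups of indicators that their parents separate from the rest of the *full* graph. One recorded variable whose error is correlated with all the others destroys that property. The hypothesis of Silva et al. (2003) tolerates any number of such variables.

We keep that tolerance and prove the following.

- Two indicators per latent, possibly confounded with each other, suffice unless the latent has a twin. The number of latents and a pattern representing the purifications are computable in polynomial time (Theorems 1 and 2).
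- The latent correlation matrix is identified under a condition weaker than three pure indicators, and is generically computable in polynomial time (Theorem 3).
- Producing a single purification is NP-hard, even in the setting of Theorem 3 (Theorem 4).

Thus the usual plan, to purify first and study the latents afterwards, passes through a hard problem that can be avoided. To our knowledge the polynomial-time results are new even for three pure indicators.

Our six-variable test extends the *Unclustered* test of Silva et al. (2003), and the use of maximum cliques is also theirs. Detecting indicators through proportional rows of a covariance matrix is the basis of Bing et al. (2023). Computing a clique number by trapping the Lovász number between it and the chromatic number is the method of Grötschel, Lovász and Schrijver (1981). The new step is to build a graph from tetrad tests that the unknown latents properly color.

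## 2 The Set-Up

### 2.1 Definitions

**Definition 1 (Linear measurement model)** *A model $G$ is a directed acyclic graph on latents $L_1,\dots,L_m$, error variables, and $n$ observed variables. All edges point into observed variables. Each observed variable $x$ has at least one latent parent and a private error parent with no other child, and*
$$x=\sum_{p\text{ a parent of }x}\theta_{px}\,p .$$
*The errors have unit variance and are uncorrelated with each other and with the latents. The latents have covariance matrix $\Phi$, with positive diagonal.*

Cross-loadings, edges between observed variables, and errors with many children are all allowed. Relations among the latents are not drawn. They enter only through $\Phi$ and may have any form.

We call latents and errors *sources*. Each node is its own ancestor, and an ancestor of a set is an ancestor of one of its members. We write $\sigma_{uv}$ for the covariance of two nodes, and $\Sigma$ for the observed covariance matrix. With $\Phi$ fixed, each $\sigma_{uv}$ is a polynomial in the weights $\theta$. A *tetrad difference* is $\sigma_{ac}\sigma_{bd}-\sigma_{ad}\sigma_{bc}$ for four distinct observed variables.

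**Definition 2 (Measuring and confounding)** *An observed variable, or a set of them, measures $L_k$ if $L_k$ is its only latent ancestor. Two observed variables are confounded if they have a common error ancestor. For a pair $P$ of observed variables, $N(P)$ is the set of observed variables confounded with neither member of $P$.*

Because of the private errors, a variable is confounded with itself and with its descendants. If $x$ measures $L_k$, then $x$ equals $\lambda_xL_k$ plus a combination of its error ancestors, where $\lambda_x$ is a nonzero polynomial.

**Definition 3 (Weak purification)** *A weak purification is a family of clusters $S_1,\dots,S_m$, each with at least two observed variables, such that $S_k$ measures $L_k$ and variables in different clusters are unconfounded. A cluster is pure if its distinct members are unconfounded. A 3-purification is a weak purification whose clusters are all pure and have at least three members.*

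The 3-purifications are the solution graphs of Silva et al. (2003), with deleted variables marginalized out. A weak purification allows correlated errors and direct edges inside a cluster.

**Definition 4 (Twins)** *Latents $L_k\ne L_l$ are twins if rows $k$ and $l$ of $\Phi$ are linearly dependent after columns $k$ and $l$ are removed. A weak purification is admissible if the cluster of every latent that has a twin is pure and has at least three members.*

For $m\ge4$, almost every $\Phi$ has no twins, and then every weak purification is admissible. Twins do occur when $m\le 3$, or when a latent has only one neighbor in a linear latent graph. A 3-purification is always admissible.

The proofs use only the following weaker property.

**Definition 5 (Resolved pairing)** *Pairs $P$ and $Q$ are resolved if they measure different latents $L_k$ and $L_l$, $Q\subseteq N(P)$, and there are $r,s\in N(P)\cap N(Q)$ for which*
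$$\sigma_{L_kr}\,\sigma_{L_ls}-\sigma_{L_ks}\,\sigma_{L_lr}\tag{1}$$
*is a nonzero polynomial. A resolved pairing is a set of $m$ pairs, any two of which are resolved.*

### 2.2 Assumptions

- **A1.** Each latent is correlated with some other latent, and no two latents are perfectly correlated.
- **A2 (Faithfulness).** An entry or tetrad difference of $\Sigma$ vanishes only if it vanishes for all $\theta$, with $\Phi$ held fixed.
- **A3.** $G$ has a resolved pairing.

For every $\Phi$, assumption A2 holds outside a null set of weights. Assumption A1 is not stated by Silva et al. (2003), but Section 6 shows that their result fails without its first clause. Assumption A3 is weaker than theirs.

**Proposition 1** *Under A1, any choice of one pair from each cluster of an admissible weak purification is a resolved pairing.*

For an example, take four latents without twins. Give each latent two children that share an error. Add a ninth variable that is a child of all four latents and shares a separate error with each of the other eight. No indicator is pure in the full graph, and no deletion leaves two pure indicators per latent. Yet A3 holds.

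## 3 Equivalence classes

The covariance matrix does not determine all of $G$, so the output must describe features common to the models that could have generated it. A *pair pattern* for $G$ is an undirected graph with these properties:

- every vertex is a pair $P$ that measures a latent, labeled with the set $N(P)$;
- two vertices are adjacent if and only if they are resolved;
- the maximum cliques have $m$ vertices and are exactly the resolved pairings of $G$.

A pair pattern has at most $\binom n2$ vertices and may represent exponentially many pairings. Each vertex is informative even if it lies in no maximum clique. Its two variables have the same single latent ancestor, and its label says exactly which variables are confounded with neither.

## 4 An algorithm for learning pair patterns and latent correlations

For a graph $\Gamma$, let $\omega(\Gamma)$ be its clique number, $\chi(\Gamma)$ its chromatic number, and $\bar\vartheta(\Gamma)$ the Lovász number of its complement. All three are zero if $\Gamma$ has no vertices. We use two published facts. First,
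$$\omega(\Gamma)\le\bar\vartheta(\Gamma)\le\chi(\Gamma)\tag{2}$$
(Lovász, 1979). Second, $\bar\vartheta(\Gamma)$ can be approximated within $1/4$ in polynomial time (Grötschel et al., 1981). Let $t(\Gamma)$ denote such an approximation. Arithmetic on $\Sigma$ is taken to be exact. Sampling error is discussed in Section 5.

### 4.1 Clustering and detection of impurities

The procedure FindPairPattern has four steps.

1. **Candidates.** For each pair $P=\{a,b\}$ and each observed $w\notin P$ with $\sigma_{aw}\sigma_{bw}\ne0$, form the *candidate* $(P,U)$, where
$$U=\{x\notin P:\ x\text{ is observed and }\sigma_{ax}\sigma_{bw}=\sigma_{aw}\sigma_{bx}\}.$$
2. **Links.** Join $(P,U)$ and $(Q,V)$ if $Q\subseteq U$, $P\subseteq V$, and there are $r,s\in U\cap V$ with $\sigma_{ar}\sigma_{cs}\ne\sigma_{as}\sigma_{cr}$, where $a\in P$ and $c\in Q$. Call the resulting graph $\Gamma_0$.
3. **Counting.** Let $\hat m$ be the integer nearest to $t(\Gamma_0)$.
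4. **Pruning.** While some vertex has a current neighborhood that induces a graph with $t<\hat m-3/2$, delete that vertex. Return $\hat m$ and the remaining graph $\Gamma$, reading $(P,U)$ as the pair $P$ with label $U$.

On the columns in $U$, the rows of $a$ and $b$ are nonzero and proportional. Hence the choice of $a$ and $c$ in step 2 does not matter.

The idea is that a candidate behaves like two readings of one quantity, as far as the variables in $U$ can tell. Color it by a latent parent of its causally later member. Two linked candidates of the same color would both be readings of that latent, and the inequality in step 2 would fail. So $m$ colors suffice. Since A3 supplies a clique of size $m$, (2) determines $m$. After pruning, each candidate has neighbors of all the other colors, and this leaves it only one possible latent ancestor. Full proofs are in the Appendix.

**Theorem 1** *Under A1–A3, FindPairPattern runs in time polynomial in $n$ and returns the number of latents and a pair pattern for $G$.*

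The proof also shows that $\hat m\le m$ under A2 alone.

### 4.2 Purification

Say that disjoint sets $S_1,\dots,S_m$, each with at least two observed variables, *fit* $\Gamma$ if every pair contained in one of the sets is a vertex, and pairs contained in different sets are adjacent. We identify families that differ only in order.

**Theorem 2** *Assume A1–A3.*

*(a) Every family that fits $\Gamma$ is a weak purification, and every admissible weak purification fits $\Gamma$. In particular, if there are no twins, the families that fit are exactly the weak purifications.*

*(b) The 3-purifications are exactly the families that fit $\Gamma$ and satisfy $|S_k|\ge3$ and $S_k\setminus P\subseteq N(P)$ for every $k$ and every pair $P\subseteq S_k$.*

Part (b) gives the conclusion of Silva et al. (2003) from a pattern built in polynomial time. Part (a) also covers models that have no 3-purification.

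**Corollary 1** *Two models that satisfy A1–A3 and generate the same $\Sigma$ have the same number of latents, the same resolved pairings, and the same 3-purifications. If neither has twins, they have the same weak purifications.*

### 4.3 Correlations among the latents

If $x\in S_k$ and $y\in S_l$ lie in different clusters of a weak purification, then $\sigma_{xy}=\lambda_x\lambda_y\Phi_{kl}$. This determines the off-diagonal part of $\Phi$ up to rescaling of the latents. The variances require more.

- **A4.** $G$ has an admissible weak purification in which each cluster contains a variable unconfounded with two other members of that cluster.

Any model with a 3-purification satisfies A4. Write $\rho_{kl}$ for the correlation of $L_k$ and $L_l$.

**Theorem 3** *Under A1, A2 and A4, $\Sigma$ determines the latent correlation matrix up to the order and signs of the latents. If the nonzero values $|\rho_{kl}|$, $k<l$, are distinct, this matrix can be computed in polynomial time. Distinctness holds for almost all parameters of a linear model on any latent DAG.*

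The algorithm for Theorem 3 never finds a purification. When the latents are linearly related, its output can be passed to any causal search procedure that accepts a correlation matrix.

## 5 Complexity

There are fewer than $n^3$ candidates. Step 2 takes $O(n^8)$ operations, and step 4 evaluates $t$ at most $O(n^6)$ times. These bounds are large, but they do not depend on $m$ or on the impurities.

FindPairPattern uses $\Sigma$ only through zero tests. Scale $\Sigma$ to unit diagonal, and suppose that its nonzero entries and nonzero tetrad differences have magnitude at least $\delta\le1$. An entrywise error of $\eta=\delta/10$ changes a tetrad difference by at most $4\eta+2\eta^2<\delta/2$. Thresholding at $\delta/2$ then answers every test correctly. For Gaussian data, $O(\delta^{-2}\log(n/\alpha))$ samples therefore give the output of Theorem 1 with probability at least $1-\alpha$.

Extracting a purification is a harder problem than computing the pattern.

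**Theorem 4** *Consider models that satisfy A1 and A2 and have a 3-purification, presented by a rational $\Sigma$.*

*(a) Unless P = NP, no polynomial-time algorithm outputs a weak purification of every such model. This remains true when the latent correlations are distinct, positive, and given.*

*(b) Computing $\omega(H)$ for graphs $H$ with $\omega(H)=\chi(H)$ reduces in polynomial time to computing the number of latents of such a model.*

By (b), step 3 solves no harder a problem than necessary. Any method for counting the latents also computes the clique number of a perfect graph.

## 6 Evaluation of the assumptions

We give four pairs of models with equal covariance matrices. None has edges between observed variables, and each shared error has two children, written $x\leftrightarrow y$. In such models
$$\Sigma=\Lambda\Phi\Lambda^{\top}+\Omega.\tag{3}$$
Here $\Omega$ can be any symmetric, strictly diagonally dominant matrix with positive diagonal whose off-diagonal entries vanish outside the confounded pairs. To realize it, give each shared error weights $\pm|\Omega_{xy}|^{1/2}$ and let the private errors supply the remaining variance.

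In each example $m\ge4$, and each of $L_2,\dots,L_m$ has three indicators confounded with no other variable. Unless stated otherwise, $\Phi$ is generic and positive definite, so there are no twins. We work where loadings are nonzero and error covariances are small. There, each change of parameters below is a smooth submersion, so preimages of null sets are null. Hence both models satisfy A2 for almost all parameter values.

**One indicator is too few.** Let $L_1$ have a single child $x$. Regress $L_1=\sum_{k\ge2}\beta_kL_k+\zeta$. Delete $L_1$, give $x$ loadings $\lambda_x\beta_k$ on the other latents, and absorb $\lambda_x\zeta$ into its error. The new model has $m-1$ latents and satisfies A1–A3.

**Two indicators are too few for twins.** Let $L_1$ have children $a,b,c,d$, with $a\leftrightarrow b$ and $c\leftrightarrow d$. Suppose $\Omega_{ab}=\tau\lambda_a\lambda_b$ and $\Omega_{cd}=\tau'\lambda_c\lambda_d$ with $\tau,\tau'>0$. This model satisfies A1–A3. Replace $L_1$ by a parent $L_1+\zeta$ of $a,b$ and a parent $L_1+\zeta'$ of $c,d$, where $\zeta,\zeta'$ are new independent variables with variances $\tau,\tau'$. Remove the shared errors and adjust the diagonal of $\Omega$. The result is a pure model with $m+1$ latents, two of which are twins with two indicators each.

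**One unconfounded pair does not identify the correlations.** Let $L_1$ have children $a,b,c$ with loading vector $\lambda$, and let $a\leftrightarrow c$ and $b\leftrightarrow c$. Put $\tau=\Omega_{ac}/(\lambda_a\lambda_c)$. Add $\tau$ to $\Phi_{11}$ and subtract $\tau\lambda\lambda^\top$ from the corresponding block of $\Omega$. The inverse change has the same form. Both models satisfy A1–A3, but the unconfounded pair moves from $\{a,b\}$ to $\{a,c\}$, and the correlations of $L_1$ change. So "two other members" in A4 cannot be replaced by one. Nor can the word "weak" be removed from Theorem 2(a).

**An isolated latent defeats the original theorem.** Let $L_1$ have unit variance and be uncorrelated with the other latents. Give it children $a,b,c,d$ with $c\leftrightarrow d$, and put $\gamma=(\sigma_{cd}/\lambda_c\lambda_d)^{1/2}$. Multiply $\lambda_c,\lambda_d$ by $\gamma$ and divide $\lambda_a,\lambda_b$ by $\gamma$. The same $\Sigma$ now satisfies (3) with $a\leftrightarrow b$ as the only confounded pair, and again the inverse change has the same form. The pure triples are $\{a,b,c\}$ and $\{a,b,d\}$ in the first model, but $\{a,c,d\}$ and $\{b,c,d\}$ in the second. Thus Corollary 1 of Silva et al. (2003), which asserts that the two models have the same 3-purifications, needs an assumption such as A1.

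## 7 Future Work

Our results are theoretical, and we have not tested the procedure on data. A practical version would need fewer candidates and a pruning rule that tolerates mistaken tests. We do not know whether the distinctness condition can be removed from the polynomial-time part of Theorem 3. It would also be useful to extend the coloring argument to clusters that measure several latents jointly.

## Appendix: Proofs

By A2, the tests in steps 1 and 2 give the same answers at the true weights as they do for polynomials in $\theta$. In A.1–A.3 we therefore treat covariances as polynomials, and linear dependence is over the field $\mathbb R(\theta)$. For a node $v$, write $\Sigma_{v,U}=(\sigma_{vx})_{x\in U}$.

### A.1 Separating the two sides of a covariance

Let $v(\theta)$ denote node $v$ as a linear combination of sources. Let $\theta'$ be a second copy of the indeterminates, and put $\tilde\sigma_{uv}=\operatorname{Cov}(u(\theta'),v(\theta))$. The next lemma takes the place of trek separation when $\Phi$ is fixed and arbitrary.

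**Lemma 1** *For any nodes:*

*(a) $\sigma_{uv}=0$ if and only if $\tilde\sigma_{uv}=0$, if and only if every source ancestor of $u$ is uncorrelated with every source ancestor of $v$.*

*(b) If $\sigma_{ac}\sigma_{bd}=\sigma_{ad}\sigma_{bc}$, then $\tilde\sigma_{ac}\tilde\sigma_{bd}=\tilde\sigma_{ad}\tilde\sigma_{bc}$.*

*Proof.* Order the nodes topologically, with sources first. We use induction on the last observed node involved. If only sources are involved, $\sigma$ and $\tilde\sigma$ agree.

(a) Suppose $\sigma_{uv}=0$ and, by symmetry, that $u$ is last. Variances are nonzero polynomials, so $u\ne v$. We have $\sigma_{uv}=\sum_p\theta_{pu}\sigma_{pv}$, and no $\sigma_{pv}$ involves a weight into $u$. Hence every $\sigma_{pv}$ is zero. By induction every $\tilde\sigma_{pv}$ is zero, so $\tilde\sigma_{uv}=0$.

Next suppose $\tilde\sigma_{uv}=0$, and let $h,h'$ be source ancestors of $u,v$. Set $\theta'$ to one on a path from $h$ to $u$ and to zero elsewhere. Choose $\theta$ likewise for $h'$ and $v$. This gives $\sigma_{hh'}=0$. Finally, uncorrelated source ancestors clearly imply $\sigma_{uv}=0$.

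(b) The claim is trivial if $a=b$ or $c=d$. Otherwise the last node $v$ occurs either once, or once in each of $\{a,b\}$ and $\{c,d\}$.

If it occurs once, expand the determinant linearly over the parents of $v$. The coefficients are determinants on earlier nodes and involve no weight into $v$. Each is therefore zero, and induction applies as in (a).

If it occurs twice, we may take $b=d=v$, so that $\sigma_{ac}\sigma_{vv}=\sigma_{av}\sigma_{vc}$. Suppose $\sigma_{ac}\ne0$. Fix all weights other than those into $v$ at values for which $\sigma_{ac}\neq 0$. As a function of the weights into $v$, $\sigma_{vv}$ is a positive semidefinite quadratic form. Its rank is at least two, because $v$ has a latent parent and a private error. So the left side vanishes only on a subspace of codimension at least two. The right side is a product of two linear forms and vanishes on a hyperplane, a contradiction.

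Thus $\sigma_{ac}=0$, and one of $\sigma_{av},\sigma_{vc}$ is zero. By (a), both sides of the required identity vanish. ∎

### A.2 The coloring

For each candidate $(P,U)$, write $P=\{a,b\}$ so that $b$ is not an ancestor of $a$. Choose a latent parent of $b$ as the candidate's *color*. Call the candidate *flat* if $\Sigma_{h,U}$ is a multiple of $\Sigma_{a,U}$ for every source ancestor $h$ of $P$.

**Lemma 2** *If $(P,U)$ has color $L$ and $\Sigma_{L,U}\ne0$, then it is flat.*

*Proof.* The rows $\Sigma_{a,U}$ and $\Sigma_{b,U}$ are proportional. By Lemma 1(b), the rows $(\tilde\sigma_{ax})_{x\in U}$ and $(\tilde\sigma_{bx})_{x\in U}$ are dependent under every substitution for $\theta'$. We make three substitutions.

First take $\theta'=\theta$, except that $L\to b$ has weight one and the other edges into $b$ have weight zero. This leaves $a$ unchanged and turns $b$ into $L$. Since $\Sigma_{a,U}\ne0$, the row $\Sigma_{L,U}$ is a multiple of $\Sigma_{a,U}$, and it is nonzero by hypothesis.

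Next let $h$ be a source ancestor of $a$. Any path from $h$ to $a$ avoids $b$. Set $\theta'$ to one on such a path and on $L\to b$, and to zero elsewhere. Then $(a,b)$ becomes $(h,L)$. So $\Sigma_{h,U}$ is a multiple of $\Sigma_{L,U}$, and hence of $\Sigma_{a,U}$.

Finally let $h$ be a source ancestor of $b$ but not of $a$. A path from $h$ to $b$ contains no ancestor of $a$. Take $\theta'=\theta$, except that the edges of this path have weight one and all other edges into its nodes have weight zero. Then $(a,b)$ becomes $(a,h)$, so $\Sigma_{h,U}$ is a multiple of $\Sigma_{a,U}$. ∎

**Lemma 3** *Let $(P,U)$ and $(Q,V)$ be linked. If both are flat, then $P$ and $Q$ have no common source ancestor. In every case their colors differ.*

*Proof.* Let $h$ be a common source ancestor. Since $Q\subseteq U$ and $P\subseteq V$, Lemma 1(a) gives $\Sigma_{h,U}\ne0$ and $\Sigma_{h,V}\ne0$. Take $a\in P$ and $c\in Q$. If both candidates are flat, then $\Sigma_{a,U}$ is a multiple of $\Sigma_{h,U}$ and $\Sigma_{c,V}$ is a multiple of $\Sigma_{h,V}$. The rows of $a$ and $c$ are then dependent on $U\cap V$, which contradicts the link.

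If both candidates had color $L$, then $L$ would be a common source ancestor. As above, $\Sigma_{L,U}$ and $\Sigma_{L,V}$ would be nonzero. By Lemma 2 both candidates would be flat, which we have just excluded. ∎

### A.3 Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1.* Let $P\subseteq S_k$ and $Q\subseteq S_l$ be pairs, with $k\ne l$. Then $Q\subseteq N(P)$. If $r$ measures $L_i$ and $s$ measures $L_j$, expression (1) equals
$$\lambda_r\lambda_s(\Phi_{ki}\Phi_{lj}-\Phi_{kj}\Phi_{li}).$$
If $L_k$ and $L_l$ are not twins, some $i,j\notin\{k,l\}$ make this nonzero, and we take $r\in S_i$ and $s\in S_j$. If they are twins, both clusters are pure with at least three members. We take $r\in S_k\setminus P$ and $s\in S_l\setminus Q$, and use $\Phi_{kk}\Phi_{ll}\ne\Phi_{kl}^2$. In both cases $r,s\in N(P)\cap N(Q)$. ∎

For a pair $P=\{a,b\}$ that measures $L_k$, let $U(P)$ be the set of observed $x\notin P$ with $\lambda_b\sigma_{ax}=\lambda_a\sigma_{bx}$.

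**Lemma 4** *We have $N(P)\subseteq U(P)$. If $w\in N(P)$ and $\sigma_{L_kw}\ne0$, then $(P,U(P))$ is a candidate, and it is the only candidate on $P$ whose label contains $w$. If $P$ and $Q$ are resolved, then $(P,U(P))$ and $(Q,U(Q))$ are linked candidates.*

*Proof.* For $x\in N(P)$,
$$\sigma_{ax}=\lambda_a\sigma_{L_kx},\qquad \sigma_{bx}=\lambda_b\sigma_{L_kx}.\tag{4}$$
This gives the inclusion. A candidate on $P$ is determined by the ratio of its two rows, and by (4) the ratio at $w$ is $\lambda_a/\lambda_b$. This gives the second claim.

If $P$ and $Q$ are resolved through $r,s$, then one of $r,s$ can serve as $w$ for $P$, and one can serve for $Q$. For $c\in Q$, equation (4) shows that $\sigma_{ar}\sigma_{cs}-\sigma_{as}\sigma_{cr}$ is $\lambda_a\lambda_c$ times (1). So the candidates are linked. ∎

**Lemma 5** *Run step 4, with $\hat m=m$, on a graph properly colored with $m$ colors. Every $m$-clique survives, and every survivor has surviving neighbors of all $m-1$ other colors.*

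*Proof.* While an $m$-clique is intact, (2) gives $t\ge m-5/4$ on the neighborhood of each of its vertices. So none of them can be the first to be deleted. At termination every neighborhood has $\chi\ge\bar\vartheta\ge m-7/4$, and so contains at least $m-1$ colors. ∎

*Proof of Theorem 1.* Lemma 3 gives $\chi(\Gamma_0)\le m$, without using A1 or A3. Assumption A3 and Lemma 4 give $\omega(\Gamma_0)\ge m$. By (2), $\hat m=m$, and Lemma 5 applies.

Let $(P,U)$ be a survivor of color $L_k$. By A1, choose $l\ne k$ with $\Phi_{kl}\ne0$. There is a surviving neighbor $(Q,V)$ of color $L_l$. Let $d\in Q\subseteq U$ be a child of $L_l$. Lemma 1(a) gives $\sigma_{L_kd}\ne0$, so $(P,U)$ is flat by Lemma 2. Thus all survivors are flat.

By Lemma 3, $P$ shares no source ancestor with a surviving neighbor. Every latent other than $L_k$ is the color, and hence an ancestor, of such a neighbor. So $L_k$ is the only latent ancestor of $P$. Each member of $P$ has a latent parent, so both measure $L_k$.

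Let $h$ be an error ancestor of $P$. Flatness and $\Sigma_{L_k,U}\ne0$ give $\Sigma_{h,U}=g\,\Sigma_{L_k,U}$ for some scalar $g$. Since $h$ is not an ancestor of $d$, we have $\sigma_{hd}=0$. Since $\sigma_{L_kd}\ne0$, it follows that $g=0$. By Lemma 1(a), $h$ is not an ancestor of any member of $U$. Hence $U\subseteq N(P)$. In particular $d\in N(P)$, and Lemma 4 gives $U=U(P)\supseteq N(P)$. So $U=N(P)$, and each pair occurs at most once in $\Gamma$.

Adjacent survivors measure different latents. By (4), the inequality in step 2 says that (1) is nonzero, so they are resolved. Conversely, resolved survivors are adjacent by Lemma 4. Every $m$-clique of $\Gamma$ is therefore a resolved pairing. Every resolved pairing is an $m$-clique of $\Gamma_0$ by Lemma 4, and survives by Lemma 5. The running time was bounded in Section 5. ∎

*Proof of Theorem 2 and Corollary 1.* In a family that fits, any two members of a set form a vertex, so the whole set measures one latent. Adjacency shows that different sets measure different latents and are mutually unconfounded. Hence the family is a weak purification.

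Conversely, in an admissible weak purification every choice of one pair per cluster is a clique, by Proposition 1 and Theorem 1. This proves (a).

Every 3-purification is admissible. A cluster with at least three members is pure exactly when $S_k\setminus P\subseteq N(P)$ for all its pairs $P$. This proves (b). The corollary follows because the output depends only on $\Sigma$. ∎

### A.4 Proof of Theorem 3

By Proposition 1, A4 implies A3. Call a vertex $\{a,c\}$ of $\Gamma$ *certified* if, for one ordering of its members, $\Gamma$ has a vertex $\{a,b\}$ with $c\in N(\{a,b\})$. The two members of a certified vertex are unconfounded. By A4 and Theorem 2(a), some $m$-clique consists of certified vertices.

Let $\{a,b\}$ and $\{c,d\}$ be adjacent certified vertices measuring $L_k$ and $L_l$. Then $\sigma_{ab}=\lambda_a\lambda_b\Phi_{kk}$ and $\sigma_{cd}=\lambda_c\lambda_d\Phi_{ll}$. Both are nonzero at the true weights, by A2. At those weights,
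$$\frac{\sigma_{ac}\sigma_{bd}}{\sigma_{ab}\sigma_{cd}}=\rho_{kl}^2,\qquad \operatorname{sign}\sigma_{ac}=\operatorname{sign}(\lambda_a\lambda_c\rho_{kl}).\tag{5}$$
So any certified $m$-clique gives the correlation matrix up to order and signs. This proves identifiability. We now compute the matrix without finding such a clique.

*Magnitudes.* Run step 4 on the subgraph of certified vertices, and label each remaining edge by the ratio in (5). The *signature* of a survivor is the set of nonzero labels on its edges. By Lemma 5, every latent is measured by a survivor, and every survivor measuring $L_k$ has signature
$$\{\rho_{kl}^2:\ l\ne k,\ \rho_{kl}\ne0\}.$$
This set is nonempty by A1. By distinctness, the signatures of $L_k$ and $L_l$ intersect in $\{\rho_{kl}^2\}$ if $\rho_{kl}\ne0$, and are disjoint otherwise.

Two latents therefore have equal signatures only if they are correlated with each other and with no other latent. This case is recognized by two adjacent survivors having the same signature. It contributes a $2\times2$ diagonal block, whose off-diagonal entry may be taken positive. Record that block and set aside all vertices with that signature. The remaining signatures correspond one-to-one to the remaining latents. They show which latent each vertex measures, and their intersections give every $|\rho_{kl}|$.

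*Signs.* Fix a member $x_P$ of each remaining vertex $P$. Introduce an unknown sign $s_P$ for each such vertex, and an unknown sign $e_{kl}=e_{lk}$ for each remaining nonzero correlation. For every edge $PQ$ with a nonzero label, where $P$ measures $L_k$ and $Q$ measures $L_l$, impose
$$s_P\,s_Q\,e_{kl}=\operatorname{sign}\sigma_{x_Px_Q}.$$
This is a linear system over the field with two elements. By (5), it is solved by $s_P=\operatorname{sign}\lambda_{x_P}$ and $e_{kl}=\operatorname{sign}\rho_{kl}$. Find any solution by Gaussian elimination.

To see that this solution is correct, restrict the equations to a certified $m$-clique $P_1,\dots,P_m$. They give $e_{kl}=u_ku_l\operatorname{sign}\rho_{kl}$, where $u_k=s_{P_k}\operatorname{sign}\lambda_{x_{P_k}}$. So the signs are correct up to reversing some latents.

*Genericity.* In a linear model on a latent DAG, regard the coefficients and disturbance variances as indeterminates. The polynomial $\Phi_{kk}$ is monic of degree one in the disturbance variance of $L_k$, so it is irreducible. No two of these polynomials are proportional, since the one for the causally later latent involves an indeterminate that the other does not. If $\Phi_{kl}\ne0$, the irreducible factors with odd exponent in $\rho_{kl}^2=\Phi_{kl}^2/(\Phi_{kk}\Phi_{ll})$ are exactly $\Phi_{kk}$ and $\Phi_{ll}$. Thus the nonzero $\rho_{kl}^2$ are distinct rational functions, and they take distinct values almost everywhere. ∎

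### A.5 Proof of Theorem 4

Let $H$ be a graph with a proper coloring $\kappa$ by $m\ge2$ colors. Let $\Phi$ be a rational positive definite correlation matrix with positive entries. For each vertex $v$ of $H$, create a set $T_v$ of three children of $L_{\kappa(v)}$. For distinct nonadjacent $u,v$, put $x\leftrightarrow y$ for all $x\in T_u$ and $y\in T_v$.

An $m$-clique of $H$ gives a 3-purification. Conversely, choose one variable from each cluster of a weak purification. These variables measure different latents and are pairwise unconfounded, so their vertices form an $m$-clique of $H$.

We next construct a faithful rational $\Sigma$. Put $\sigma_{xx}=n+1$. For distinct $x\in T_u$ and $y\in T_v$, put
$$\sigma_{xy}=\begin{cases}\lambda_x\lambda_y\Phi_{\kappa(u)\kappa(v)}&\text{if }u=v\text{ or }uv\text{ is an edge},\\ z_{xy}&\text{otherwise,}\end{cases}$$
with $z_{xy}=z_{yx}$. If all $\lambda_x$ and $z_{xy}$ lie in $(0,1)$, the matrix $\Omega$ in (3) has diagonal entries greater than $n$. Its off-diagonal entries have magnitude less than one and vanish outside the confounded pairs. So the model generates $\Sigma$, and every entry of $\Sigma$ is positive.

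Each tetrad difference is a polynomial in $(\lambda,z)$ with at most two terms and degree at most one in each variable. Let $K=O(n^4)$ be the number that are not identically zero. Fix the variables one at a time, using values $j/(K+2)$ with $1\le j\le K+1$. At each stage, each of the $K$ polynomials becomes identically zero for at most one value, so some value keeps all of them nonzero. This takes polynomial time. A tetrad difference that vanishes at the final point vanishes for all $(\lambda,z)$, and hence for all $\theta$. Thus A2 holds.

(a) Deciding whether a properly $m$-colored graph has an $m$-clique is NP-complete. Karp's (1972) reduction from satisfiability produces such graphs, with one color per clause. Apply the construction with distinct off-diagonal entries of $\Phi$ in $(0,1/m)$. Run the supposed algorithm for its time bound, and check whether its output yields an $m$-clique of $H$. This succeeds exactly when $H$ has one.

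(b) Graphs without edges are trivial, so assume $\chi(H)\ge2$. Take every off-diagonal entry of $\Phi$ to be $1/2$. The formula for $\Sigma$ then depends only on $H$, and can be computed without knowing $\kappa$ or $m$. If $\omega(H)=\chi(H)$, an optimal coloring shows that $\Sigma$ is generated by a model with $\omega(H)$ latents that satisfies A1 and A2 and has a 3-purification. ∎
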